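# Permutation-Based SGD: Can the Optimal Order Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput, Lee and Papailiopoulos showed that, on one-dimensional strongly convex sums with Lipschitz Hessians, some sequence of permutations makes constant-step SGD converge exponentially in the number of epochs $K$. Their sequence is built from complete knowledge of the functions. Can it be found while SGD is running? We prove that it cannot, and we determine how close one can get. Call an ordering rule *causal* if it observes the functions only at points that SGD has visited. For a fixed number of components, the best worst-case error of a causal rule is $\exp(-\Theta(K/\log K))$. For smooth strongly convex components without a Lipschitz bound on the Hessians, it is $\exp(-\Theta(\sqrt K))$. The lower bounds hold for every constant step size and for randomized rules. The upper bounds come from explicit deterministic rules that read only the gradients SGD already computes.

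## 1 Introduction

Consider minimizing $F(x)=\frac1n\sum_{i=1}^n f_i(x)$ by stochastic gradient descent (SGD) with a constant step size $\alpha$:

$$x_{t+1}=x_t-\alpha f'_{i_t}(x_t),\qquad t=0,\dots,T-1,\quad T=nK. \tag{1}$$

In permutation-based SGD, each of the $K$ epochs uses every component once. With random permutations and fixed $n$, the worst-case distance to the minimizer $x^*$ is of order $1/K$, up to logarithms.

Rajput et al. (2022, Theorem 1) proved that in one dimension a much better order exists. If the components are convex and smooth with Lipschitz Hessians, and $F$ is strongly convex, then suitable permutations give error $e^{-\Omega(K)}$. Their proof starts at $x^*$ and runs SGD backwards, so it evaluates the components at points that the algorithm has not yet seen.

Ordering algorithms such as GraB (Lu et al., 2022b) work from gradients observed during the run, and their guarantees are polynomial in $K$. We ask how much of the exponential speedup is available to such algorithms. Their task is circular. To steer the iterate accurately they must know the functions along its future path, and to learn the functions there they must first steer the iterate there.

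| Choice of order | Smooth, strongly convex components | Lipschitz Hessians |
|---|---|---|
| Random reshuffling, GraB | $\widetilde O(1/K)$ | $\widetilde O(1/K)$ |
| Best causal rule | $e^{-\Theta(\sqrt K)}$ (Thms. 1, 2) | $e^{-\Theta(K/\log K)}$ (Thms. 3, 4) |
| Complete knowledge | $e^{-\Omega(K)}$ (see Section 4) | $e^{-\Omega(K)}$ (Rajput et al.) |

*Table 1: Worst-case distance to the minimizer in one dimension, with $n$ and the constants of the function class fixed.*

**Our Contributions:** Our main result, Theorem 3, shows that no causal rule achieves the exponential rate of Rajput et al. On some instance, with high probability, every iterate stays at distance $\exp(-O(T/\log T))$ or more from the minimizer. This holds even if the rule is told $x^*$, sees all derivatives of all components at each iterate, and may reuse components freely.

Theorem 4 shows that this logarithm is the whole loss in $K$. A rule we call REHEARSE attains $\exp(-\Omega(K/\log K))$ under the assumptions and step size of Rajput et al. Theorems 1 and 2 settle the same question for strongly convex components without Lipschitz Hessians.

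Equivalently, accuracy $\epsilon$ takes $\Theta(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ epochs with Lipschitz Hessians and $\Theta(\log^2\frac1\epsilon)$ epochs without them. These rates are sharp in $K$ for each fixed $n$. We do not determine the optimal dependence on $n$.

**Notation:** The letters $c,C$ in theorem statements denote positive absolute constants. Logarithms are natural unless a base is shown. The *slopes* of a map are its difference quotients, and $|I|$ is the length of an interval $I$.

## 2 Related Work

Rates for random permutations were established by Nagaraj et al. (2019), Safran and Shamir (2020), Rajput et al. (2020), Ahn et al. (2020) and Mishchenko et al. (2020). Li (2026) gives sharp rates under Lipschitz Hessians. Reversal schemes were analyzed by Rajput et al. (2022) and Nguyen et al. (2026).

Lu et al. (2022a) and Mohtashami et al. (2022) choose orders greedily from observed gradients. The latter also point out that the exponential result of Rajput et al. supplies no method for finding the order. GraB attains squared error $\widetilde O(1/n^2K^2)$. All these rules are causal in our sense.

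Cha et al. (2023), improving on Rajput et al., proved a matching $\Omega(1/n^2K^2)$ bound for arbitrary permutations on multidimensional instances. Such bounds exhibit functions with no good order. On our hard instances an exponentially good order exists, and the obstacle is finding it.

Several of our tools are borrowed.

- Pulling $x^*$ back through two permutations is the idea of Rajput et al. It is a nonlinear version of expansion in a non-integer base (Rényi, 1957).
- Our use of cyclic shifts is akin to the cycle lemma (Dvoretzky and Motzkin, 1947). Our dyadic schedule resembles on-line multiplication (Fischer and Stockmeyer, 1974).
- Hiding a minimizer in nested intervals is classical (Nemirovski and Yudin, 1983).
- Theorem 3 uses a compression argument in the style of Gennaro and Trevisan (2000), a separation bound in the style of Garsia (1962), and a sum over disjoint scales as in Pătraşcu and Demaine (2006).

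## 3 Preliminaries

Throughout, $n\ge2$ and $f_i:\mathbb R\to\mathbb R$.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex with $L$-Lipschitz derivative, and $F$ is $\mu$-strongly convex.

**Assumption 2 (Component strong convexity).** Each $f_i$ is $\mu$-strongly convex.

**Assumption 3 (Lipschitz Hessians).** Each $f_i''$ is $L_H$-Lipschitz.

Assumptions 1 and 3 are the setting of Rajput et al. Following them, put

$$G^*=\max_i|f_i'(x^*)|,\qquad D=\max\Big\{|x_0-x^*|,\frac{G^*}{2L}\Big\},\qquad G=G^*+2DL .$$

Then $G\le4DL$, and $|f_i'|\le G$ within distance $2D$ of $x^*$. We also write $h=n\alpha\mu$.

**Definition (Causal rule).** A causal rule selects $i_t$ as a measurable function of a random seed and of the values and derivatives, of all orders that exist, of all components at $x_0,\dots,x_t$. It may depend on $\alpha$, $n$, $K$ and the function class. The indices need not form permutations.

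Our lower bounds apply to this broad definition. Our algorithms use much less: they fix a permutation at the start of each epoch and read only the gradients computed in (1). Arithmetic is exact.

The main text gives proof sketches, and the Appendix gives complete proofs.

## 4 Root-Exponential Convergence in 1-Dimension

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\le\frac1{8nL}$. The rule BISECT (Algorithm 1) satisfies*

$$|x_T-x^*|\le CD\exp\big(-ch\sqrt{K/n}\big).$$

Let $R_i$ be the map performed by an epoch with order $(i,i+1,\dots,n,1,\dots,i-1)$. Both of our algorithms use only these $n$ orders, and both begin in the same way.

**Warm-up.** Play $R_1$ for $\lceil K/2\rceil$ epochs. Let $\hat y_i$ be the point where $f_i'$ is evaluated in the last of them. Let $\hat y_+$ and $\hat y_-$ be the largest and smallest $\hat y_i$, and let $P_+$ and $P_-$ be the corresponding maps $R_i$.

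The algorithms then build a word $w_1,w_2,\dots$ with letters in $\{+,-\}$. To *play* the letter $w_j$ is to run an epoch of $P_{w_j}$. Playing $w_m,\dots,w_1$, in that order, applies the map

$$W_m=P_{w_1}\circ\dots\circ P_{w_m}.$$

> **Algorithm 1: BISECT**
>
> 1. Run the warm-up, and set $M=\lfloor\sqrt{K/(10n)}\rfloor$.
> 2. For $m=0,\dots,M-1$:
>    - For each $i$, play $P_+$ for $M$ epochs, then $P_-$, then $w_m,\dots,w_1$, then $R_i$. Record the first gradient of this last epoch.
>    - Set $w_{m+1}=-$ if the $n$ recorded gradients have a nonnegative sum, and $w_{m+1}=+$ otherwise.
> 3. Play $R_1$ until $M$ epochs remain. Then play $w_M,\dots,w_1$.

**Proof sketch.** The warm-up approaches a cycle, and convexity places $x^*$ between the extreme points of that cycle. The interval between these points is covered by its images under the two corresponding maps $R_i$. With complete knowledge, one can therefore pull $x^*$ back $K$ times within the interval and obtain error $2De^{-hK/2}$, as Rajput et al. do. A causal rule must find each letter by experiment. Each experiment replays the word, so $M$ letters cost $O(nM^2)$ epochs.

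## 5 Lower Bounds for Causal Orderings

Fix $x_0=1$. Let $\mathcal F$ be the class of instances with $C^\infty$ components such that

$$\tfrac1{40}\le f_i''\le1,\qquad |x^*|\le1,\qquad |f_i'(x^*)|\le1 .$$

Let $\mathcal F_H$ be the subclass with $|f_i'''|\le1$ and $x^*=0$. On both classes $D\le 2$ and $G\le5$.

First, the square root in Theorem 1 is necessary.

**Theorem 2.** *Let $T=nK$ exceed an absolute constant. For every $\alpha>0$ and every causal rule, there is an instance in $\mathcal F$ on which, with probability at least $1-e^{-\sqrt T}$,*

$$\min_{t\le T}|x_t-x^*|\ge\exp(-C\sqrt T).$$

**Proof sketch.** We hide $x^*$ in a tiny interval, so that each visit to the interval reveals $O(1)$ bits of $x^*$ on average. We also arrange that no sequence of components can return to the interval within $\sqrt T$ steps. The rule therefore learns $O(\sqrt T)$ bits.

With Lipschitz Hessians this argument fails, since interpolation can multiply the number of known digits at each visit. Exponential convergence is impossible all the same.

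**Theorem 3.** *Let $T=nK$ exceed an absolute constant. For every $\alpha>0$ and every causal rule, there is an instance in $\mathcal F_H$ on which, with probability at least $1-e^{-T/\log T}$,*

$$\min_{t\le T}|x_t-x^*|\ge\exp\Big(-\frac{250\,T}{\log T}\Big).$$

Every instance in $\mathcal F_H$ has $x^*=0$, so the difficulty lies entirely in reaching a known point. Bounding any fixed number of further derivatives changes only the constants (Remark 1).

**Proof sketch.** We perturb a quadratic by independent random bumps at $\Theta(\log T)$ widely separated scales. Call a location *crowded* at a scale if the run visits it twice with a discrepancy belonging to that scale. Each crowded location uses up one gap between the sorted iterates. There are at most $T$ gaps, so some scale has only $O(T/\log T)$ crowded locations.

At that scale, a successful approach to $0$ has a short description. Away from crowded locations, its indices can be recovered from occasional pointers to other iterates. Given this description, the fact that the path ends within $e^{-E}$ of $0$ determines $\Omega(E)$ bits of the random bump heights. Causality lets us recover these heights one at a time, because the run does not depend on a bump until it first touches it. Random heights cannot be compressed, so $E=O(T/\log T)$.

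## 6 Rehearsing Permutations for Faster Convergence with Lipschitz Hessians

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $\alpha\le\frac{\mu}{8n(L^2+L_HG)}$. The rule REHEARSE (Algorithm 2) satisfies*

$$|x_T-x^*|\le CD\exp\Big(-\frac{c\,hK}{n+\log K}\Big).$$

To *rehearse* a list of epochs is to play it twice, from different starting points. If the second run would start where the first did, we insert an epoch of $P_+$ before it, followed by one of $P_-$ if the iterate has not moved.

For $m\ge1$, let $2^{v(m)}$ be the largest power of two dividing $m$. Put $\ell_m=\min\{m,16\cdot2^{v(m)}\}$ and $\ell_0=0$.

> **Algorithm 2: REHEARSE**
>
> 1. Run the warm-up, and set $M=\lfloor K/(400(n+\log_2K))\rfloor$.
> 2. For stages $m=0,\dots,M-1$:
>    - If $\ell_m<m$, rehearse $w_m,\dots,w_{m-\ell_m+1}$.
>    - If $\ell_m=m$, rehearse $w_m,\dots,w_1,R_i$ for each $i$. The first gradients of the two closing epochs $R_i$ define a secant line of $f_i'$. Let $\hat x$ be the root of the sum of these $n$ lines.
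>    - For each position $j$ just rehearsed, let $S_j$ be the affine map through the two input–output pairs of the epoch $w_j$ in the latest rehearsal. Keep all other stored quantities.
>    - Compute $\hat z_m=S_m^{-1}\circ\dots\circ S_1^{-1}(\hat x)$. Set $w_{m+1}=-$ if $\hat z_m<(\hat y_++\hat y_-)/2$. Otherwise, or if $\hat z_m$ is undefined, set $w_{m+1}=+$.
> 3. Play $R_1$ until $M$ epochs remain. Then play $w_M,\dots,w_1$.

### 6.1 Proof sketch

Choosing $w_{m+1}$ requires only a rough estimate of $W_m^{-1}(x^*)$. Suppose each epoch contracts by $e^{-g}$. An error in our model of epoch $w_j$ is then amplified by $e^{g(m-j)}$ in this estimate.

A rehearsal at stage $m'$ passes within order $e^{-g(m'-j)}$ of the point where that model is needed. Since the Hessians are Lipschitz, the secant has error of order $e^{-2g(m'-j)}$. The measurement therefore stays useful for a number of stages proportional to $m'-j$. Each position needs only $O(\log M)$ rehearsals, and the total cost is $O(M\log M+nM)$ epochs.

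## 7 Conclusion and Future Work

Exponentially good permutations exist in one dimension, but no rule can find them in the worst case from what SGD sees along its path. A causal rule loses exactly a factor of order $\log K$ in the exponent when the Hessians are Lipschitz. With only Lipschitz gradients, the exponent falls to $\sqrt K$.

Our upper and lower bounds differ in their dependence on $n$, and the regime $K\ll n$ remains open. We also do not know whether Theorem 1 holds without Assumption 2, or how the rates change when gradients are observed with noise.

---

## A Proof of Theorem 1

The next lemma and the analysis of the warm-up apply in the settings of both Theorem 1 and Theorem 4. In both, $h\le n\alpha L\le1/8$. Let $J=[x^*-D,x^*+D]$.

**Lemma 1.** *Each $R_i$ has slopes in $[7/8,1]$ on $\mathbb R$, and slopes at most $e^{-h/2}$ on $J$. It has a fixed point $y_i\in J$, and these points satisfy $y_{i+1}=y_i-\alpha f_i'(y_i)$, with indices modulo $n$. Moreover,*

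$$\min_iy_i\le x^*\le\max_iy_i,\qquad \max_iy_i-\min_iy_i\le n\alpha G/2\le D/4 .$$

**The warm-up.** Each $R_i$ is increasing and nonexpansive, so it maps any interval containing $y_i$ into itself. Since $x_0\in J$, Lemma 1 gives

$$|\hat y_i-y_i|\le\varepsilon:=3De^{-hK/4}.$$

The iterate at the end of the warm-up is also within $\varepsilon$ of $y_1$.

Let $y_\pm$ be the points $y_i$ belonging to $P_\pm$, and put $\Delta=y_+-y_-$. All the $y_i$, and hence $x^*$, lie in $[y_--2\varepsilon,y_++2\varepsilon]$. So every later epoch starts and ends in $[y_--3\varepsilon,y_++3\varepsilon]$.

If $\Delta\le60\varepsilon$, the final error is at most $66\varepsilon$, and both theorems hold. Assume from now on that $\Delta>60\varepsilon$, and define

$$I=[y_--\Delta/20,\ y_++\Delta/20].$$

This interval contains $x^*$ and the starting point of every later epoch. Every $R_i$ maps it into itself. Also $|I|=1.1\Delta\le0.55\,n\alpha G\le D$, so $I\subseteq J$. Finally, the lower bound on slopes gives

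$$P_+(y_-)\le y_-+\Delta/8,\qquad P_-(y_+)\ge y_+-\Delta/8. \tag{2}$$

**The search.** Step 2 of BISECT and the final word use at most $nM(2M+1)+M\le4nM^2\le\lfloor K/2\rfloor$ epochs. So the algorithm fits in its budget.

Put $\eta=\max\{De^{-hM/2},2\varepsilon\}$. We show by induction that

$$W_m(y_-)-\eta\le x^*\le W_m(y_+)+\eta. \tag{3}$$

This holds for $m=0$. At stage $m$, all $n$ recorded gradients are evaluated within $\eta$ of $p=W_m(P_-(y_+))$. Each $f_i'$ is nondecreasing, which gives two cases.

- If the sum is nonnegative, then $F'(p+\eta)\ge0$, so $x^*\le p+\eta$. With $w_{m+1}=-$ we have $W_{m+1}(y_+)=p$ and $W_{m+1}(y_-)=W_m(y_-)$.
- If the sum is negative, then $x^*\ge p-\eta$. With $w_{m+1}=+$ we have $W_{m+1}(y_+)=W_m(y_+)$, and $W_{m+1}(y_-)\le p$ by (2).

This proves (3). The final iterate lies in $W_M(I)$, which has length at most $\eta$ and contains $W_M(y_\pm)$. Hence $|x_T-x^*|\le2\eta$, and the theorem follows. ∎

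### A.1 Proof of Lemma 1

A single step has slopes in $[1-\alpha L,1]$, so an epoch has slopes in $[7/8,1]$. Under Assumption 2, its slopes are at most $(1-\alpha\mu)^n\le e^{-h}$ everywhere. In that case $R_1$ has a fixed point $y_1$.

Now consider the setting of Theorem 4. A step increases the distance to $x^*$ by at most $\alpha G^*$. An epoch started at $x\in J$ thus stays within $2D$ of $x^*$, and each of its steps has length at most $\alpha G$. The second derivatives met in the epoch sum to at least $n(\mu-L_Hn\alpha G)\ge n\mu/2$. Hence $R_i'(x)\le e^{-h/2}$. Also,

$$|R_1(x)-x+n\alpha F'(x)|\le Ln^2\alpha^2G/2\le2n^2\alpha^2L^2D\le hD/4 .$$

At the endpoints of $J$ we have $n\alpha|F'|\ge hD$. So $R_1(x)-x$ changes sign on $J$, and $R_1$ has a fixed point $y_1$.

In either setting, define $y_{i+1}=y_i-\alpha f_i'(y_i)$. Then $y_{n+1}=y_1$, each $y_i$ is fixed by $R_i$, and $\sum_if_i'(y_i)=0$. Monotonicity of the $f_i'$ gives $F'(\min y_i)\le0\le F'(\max y_i)$.

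Let $w=\max y_i-\min y_i$. The cycle travels a distance of at least $2w$, so $2w\le n\alpha(G^*+Lw)$. This first gives $w\le n\alpha G^*\le D/4$, and then $w\le n\alpha G/2\le D/4$. ∎

## B Proof of Theorem 2

We begin with a setup shared by both lower bounds. In Appendices B and C, $T$ is sufficiently large, and all asymptotic estimates are uniform in $n$, $\alpha$ and the rule.

**Setup.** If $\alpha>2$, take $f_i=x^2/2$, for which $|x_t|\ge1$ at all times. Otherwise, let

$$q=\lceil16/\alpha\rceil\ge8,\qquad a=\frac1{q\alpha}\in\Big[\frac1{18},\frac1{16}\Big].$$

Choose $\beta_1,\dots,\beta_n\in\{-1,1,2\}$ with sum zero, which is possible for every $n\ge2$. Our instances have the form

$$f_i(x)=a\Big(\tfrac12(x-\beta_i)^2-\Omega(x)\Big),\qquad \omega:=\Omega',\quad |\omega|\le1,\quad|\omega'|\le\tfrac12 .$$

Then $f_i''\in[1/36,1]$, the minimizer solves $x^*=\omega(x^*)$, and $f_i'(x^*)=-a\beta_i$. So for smooth $\Omega$ these instances lie in $\mathcal F$. Writing $b_t=\beta_{i_t}$, SGD becomes

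$$x_{t+1}=\varphi(x_t)+\frac{b_t}q,\qquad\varphi(x)=\Big(1-\frac1q\Big)x+\frac{\omega(x)}q. \tag{4}$$

The iterates stay in $[-2,3]$, and $\varphi$ has slopes in $[e^{-2/q},e^{-1/(2q)}]$.

If $q>10T$, take $\Omega=0$. Each step then has length at most $3/q$, so $x_t\ge0.7$ while $x^*=0$. Both trivial instances lie in $\mathcal F_H$. From now on, $8\le q\le10T$.

Fix a $C^\infty$ function $\Psi$ supported in $[-2,2]$ with $\Psi(u)=u$ on $[-1,1]$, and let $\psi=\Psi'$. A *bump* is a term $A\psi((x-z)/r)$ in $\omega$, and it contributes $Ar\Psi((x-z)/r)$ to $\Omega$. It equals $A$ on its *plateau* $[z-r,z+r]$. It has no effect on any observation made outside $[z-2r,z+2r]$.

Finally, let

$$\delta_0=\exp(-T^{1/4}),\qquad\chi(x)=(1-\psi(4qx))^2\ge0 .$$

The function $\chi$ vanishes for $|x|\le\frac1{4q}$ and equals $1$ for $|x|\ge\frac1{2q}$. Its $j$-th derivative is $O(q^j)$. We use $\int_0^x\chi$ as its antiderivative. If $\omega(0)=0$, then (4) gives $|x_{t+1}|\ge1/q-|x_t|$, and so

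$$|x_{t+1}|\le\tfrac1{2q}\quad\Longrightarrow\quad\chi(x_t)=1. \tag{5}$$

**Lemma 2.** *There is $\theta_0\in[0,1]$ with the following property. For $\omega=\theta_0\delta_0\chi$, every trajectory of (4) started at $0$ is at distance more than $e^{-2\sqrt T}$ from $0$ after $\ell$ steps, for all $1\le\ell\le\sqrt T$.*

**The instance.** Let $\gamma=1/(2\sup|\psi'|)\le1/2$ and $N=\lceil8\sqrt T\rceil$. Draw independent uniform signs $\xi_1,\dots,\xi_N$, and define

$$r_j=(\gamma/4)^je^{-3\sqrt T},\qquad z_0=0,\qquad z_{j+1}=z_j+\xi_{j+1}\gamma r_j,\qquad I_j=[z_j-2r_j,z_j+2r_j].$$

The two possibilities for $I_{j+1}$ are disjoint, and both lie in $[z_j-r_j,z_j+r_j]$. With $\theta_0$ from Lemma 2, take

$$\omega(x)=\theta_0\delta_0\chi(x)+\sum_{j=0}^{N-1}\xi_{j+1}\gamma r_j\,\psi\Big(\frac{x-z_j}{r_j}\Big).$$

At each point at most one term has a nonzero derivative, so $|\omega'|\le1/2$. Also $|\omega|\le 1$. On $I_N$ we have $\omega=z_N$, so $x^*=z_N$.

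**Visits are rare.** Suppose $x_t,x_{t+\ell}\in I_0$ with $1\le\ell\le\sqrt T$. The bumps sum to $O(r_0)$ uniformly, and the step maps are nonexpansive. So the trajectory of Lemma 2 with the same $\ell$ indices ends within $O(\sqrt T\,r_0)$ of $0$, which contradicts that lemma. Hence at most $\sqrt T+1$ of the times $0,\dots,T$ have $x_t\in I_0$.

**Each visit reveals little.** Fix the seed of the rule. Let $\tau_j$ be the first time $t\le T$ with $x_t\in I_j$, or $\infty$ if there is none. Observations outside $I_j$ do not depend on $\xi_{j+1},\dots,\xi_N$. Thus $\xi_1,\dots,\xi_j$ determine $\tau_j$, and also $x_{\tau_j}$ when $\tau_j$ is finite.

The event $A_j=\{\tau_{j+1}=\tau_j<\infty\}$ is therefore determined by $\xi_1,\dots,\xi_{j+1}$. It has probability at most $1/2$ given $\xi_1,\dots,\xi_j$, since $x_{\tau_j}$ lies in at most one of the two possibilities for $I_{j+1}$.

If $\tau_N<\infty$, then $\tau_0\le\dots\le\tau_N$ take at most $\sqrt T+1$ values. At least $N-\sqrt T\ge7N/8$ of the events $A_j$ then occur. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2N(3/8)^2}\le e^{-\sqrt T}$.

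If $\tau_N=\infty$, every iterate is at distance more than $2r_N\ge e^{-C\sqrt T}$ from $x^*$. Averaging over the seed and then fixing the signs proves the theorem. ∎

### B.1 Proof of Lemma 2

Fix $\ell$ and $b_0,\dots,b_{\ell-1}$. Suppose that two values $\theta_0<\tilde\theta_0$ give trajectories $x,\tilde x$ from $0$ that both end within $e^{-2\sqrt T}$ of $0$.

The step maps are increasing and $\chi\ge0$, so $\tilde x_t\ge x_t$ for all $t$. By (5), $\chi(\tilde x_{\ell-1})=1$. Hence

$$(\tilde\theta_0-\theta_0)\,\delta_0/q\le\tilde x_\ell-x_\ell\le2e^{-2\sqrt T}.$$

There are at most $3^{\sqrt T+1}$ sequences to consider. Together they exclude a set of $\theta_0$ of measure at most $3^{\sqrt T+1}\cdot2qe^{-2\sqrt T}/\delta_0<1$. ∎

## C Proof of Theorem 3

We keep the setup of Appendix B. Define

$$E=\frac{250\,T}{\log T},\qquad m=\Big\lfloor\frac{qE}4\Big\rfloor,\qquad k=\lceil\log^3T\rceil,\qquad S=\Big\lfloor\frac{\log_{13}T}2\Big\rfloor,\qquad\delta_s=\delta_0^{13^s}.$$

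For large $T$, we have $S\ge(\log T)/6$. Also $\delta_S\ge\exp(-T^{3/4})$, so $e^{-E/2}\le\delta_S^{12}$.

**The instance.** Let the coordinates of $\theta$ be independent and uniform on $[0,1]$. Take

$$\omega(x)=\theta_0\delta_0\chi(x)+\sum_{s=1}^S\ \sum_{\substack{c\in\mathbb Z\\3\le|c|\le4/\delta_s}}\theta_{s,c}\,\delta_s^3\,\psi(x/\delta_s-c).$$

At each scale, at most five bumps meet any point. Hence $\omega=O(\delta_0)$ and $\omega',\omega''=o(1)$, uniformly. Also $\omega(0)=0$. So the instance lies in $\mathcal F_H$.

Fix the seed of the rule. Call a run *successful* if $|x_{t^*}|\le e^{-E}$ for some $1\le t^*\le T$. It suffices to show that success has probability at most $e^{-T/\log T}$ over $\theta$, since we can then average over the seed and fix $\theta$.

We assign a certificate to every successful run, count the certificates, and bound the probability of each.

**Choosing a scale.** Consider a successful run, up to time $t^*$. At a scale $\delta=\delta_s$, call a time $t<t^*$

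- *final* if $|x_v-x_t|>6\delta$ for all $t<v\le t^*$;
- *isolated* if it is final, and every $x_u$ with $u\le t^*$ and $|x_u-x_t|\le3\delta$ satisfies $|x_u-x_t|\le\delta^{12}$;
- *crowded* if it is final but not isolated.

**Lemma 3.** *At some scale $s\in\{1,\dots,S\}$, at most $6T/\log T$ times are crowded.*

Fix such a scale, and write $\delta=\delta_s$. For an isolated time $t$, let $u(t)$ be the first time $u$ with $|x_u-x_t|\le3\delta$. Let $c(t)$ be an integer nearest to $x_t/\delta$.

Since $t$ is final and $|x_{t^*}|\le\delta$, we have $5\delta<|x_t|\le3$. So the bump $(s,c(t))$ is present in $\omega$. Its plateau contains all points within $\delta/2$ of $x_t$, and its support lies within $2.5\delta$ of $x_t$. Consequently:

$(\star)$ *Among $x_0,\dots,x_{t^*}$, every iterate in the support of this bump lies on its plateau and occurs at a time in $[u(t),t]$.*

**Records.** Put $t_0=t^*-1$ and $u_0=0$. The *window* is the set of times $t\ge0$ with $t_0-m<t\le t_0$.

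Given $t_j$ and $u_j$, let $t_{j+1}$ be the largest isolated time $t<t_j$ in the window with $u(t)>u_j$. Put $u_{j+1}=u(t_{j+1})$ and $c_{j+1}=c(t_{j+1})$. This produces *records* $t_1>\dots>t_r$, where $r\ge0$. The points $x_{t_j}$, $1\le j\le r$, are more than $6\delta$ apart, so the $c_j$ are distinct.

Set $t_{r+1}=t_0-m$, which may be negative. By construction, for $0\le i\le r$,

$$t\text{ isolated and }t_{i+1}<t<t_0\quad\Longrightarrow\quad u(t)\le u_i. \tag{6}$$

**Anchors.** Choose a residue class modulo $k$ containing at most $6T/(k\log T)$ crowded times. The *anchors* are the times of this class in the window, the times $t_0,\dots,t_r$, and the time $0$ if it is in the window.

For an anchor $t$, let $t^+$ be the next larger anchor, with $t_0^+=t^*$. Then $t^+-t\le k$. Put $\eta=T\delta_0$. Each anchor receives the first of the following labels that applies.

1. The anchor $t_0$, and every crowded anchor $t\neq0$, gets an *explicit* label. It lists $(b_u)_{t\le u<t^+}$ and $\lfloor x_t/\eta\rfloor \bmod 3^k$.
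2. The anchor $0$ gets the *past pointer* $0$. An isolated anchor gets the past pointer $u(t)$.
3. Any remaining anchor is not final. It gets a *future pointer* $v\in(t,t^*]$ with $|x_v-x_t|\le6\delta$.

The *certificate* consists of $s$, $t^*$, the residue class, the triples $(t_j,u_j,c_j)_{j=1}^r$, and the labels. We say that $\theta$ *admits* a certificate if this construction, applied to its run, can produce it. Below we consider only certificates admitted by some $\theta$.

**Counting certificates.** Fix $s$ and $r$. Each triple has at most $9T^2/\delta$ possible values and determines the label of its record. There are at most $T/k+3$ other anchors, each with at most $3T$ choices of label type and pointer. At most $1+6T/(k\log T)$ labels are explicit, and each has at most $9^k$ values. As $6\log9<13.2$, the number of certificates is at most

$$Tk\,(3T)^{T/k+3}\,9^{k+6T/\log T}\,(9T^2/\delta)^r\ \le\ e^{13.5\,T/\log T}\,(9T^2/\delta)^r. \tag{7}$$

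**The probability of a certificate.** Fix a certificate. Write $\vartheta_0=\theta_0$ and $\vartheta_j=\theta_{s,c_j}$ for $1\le j\le r$. Put $\sigma_i=e^{-(t_i-t_{i+1})/(4q)}$.

**Lemma 4.** *Let $0\le i\le r$. Suppose that $\theta$ and $\tilde\theta$ admit this certificate and agree in all coordinates except possibly $\vartheta_i,\dots,\vartheta_r$. Then*

$$|\tilde\vartheta_i-\vartheta_i|\le\begin{cases}\delta_0^{-2}\sigma_0,&i=0,\\ \delta^2\sigma_i,&i\ge1.\end{cases}$$

Condition on all coordinates other than $\vartheta_0,\dots,\vartheta_r$. By Lemma 4, once $\vartheta_0,\dots,\vartheta_{i-1}$ are fixed, the values of $\vartheta_i$ that extend to a vector admitting the certificate lie in an interval of the stated length. By Fubini's theorem, the certificate is admitted with probability at most

$$\delta_0^{-2}\delta^{2r}\prod_{i=0}^r\sigma_i=\delta_0^{-2}\delta^{2r}e^{-m/(4q)}\le\delta_0^{-2}\delta^{2r}e^{1-E/16}.$$

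Combining this with (7), the probability of success is at most

$$\delta_0^{-2}\exp\Big(1+\frac{(13.5-15.625)\,T}{\log T}\Big)\sum_{s=1}^S\sum_{r\ge0}(9T^2\delta_s)^r\le e^{-T/\log T}.\qquad∎$$

### C.1 Proof of Lemma 3

Sort $x_0,\dots,x_{t^*}$. There are at most $T$ gaps between consecutive points.

If $t$ is crowded at scale $s$, some iterate lies at a distance in $(\delta_s^{12},3\delta_s]$ from $x_t$. Between the two there is a gap with length in $(\delta_s^{12}/T,\,3\delta_s]$. Assign one such gap to the pair $(s,t)$.

At a single scale the assigned gaps are distinct, because iterates at final times are more than $6\delta_s$ apart. Across scales they are distinct because $3\delta_{s+1}\le\delta_s^{12}/T$. So there are at most $T$ pairs $(s,t)$ in total. Some scale has at most $T/S\le6T/\log T$ of them. ∎

### C.2 Proof of Lemma 4

Tildes refer to the run with $\tilde\theta$. Put $e_t=\tilde x_t-x_t$ and $d_t=\tilde b_t-b_t\in\{-3,\dots,3\}$.

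**Step 1: $e_u=0$ for all $u\le u_i$.** For $i=0$ this says that the runs start at the same point. For $i\ge1$, the instances differ only in the bumps $c_i,\dots,c_r$. By $(\star)$, neither run enters their supports before time $u_i$. By induction on time, the rule receives the same observations and makes the same choices at all times before $u_i$. This is the only use of causality.

**Step 2: the labels determine the values $b_t$.** Let $\tau$ be the smallest anchor greater than $t_{i+1}$. Then $\tau\le t_i$, and either $\tau\le t_{i+1}+k$ or $\tau=0$. We prove that $d_u=0$ for $\tau\le u<t^*$.

Let $\lambda=q/(q-1)$ and $\eta'=2^kT^3\eta$. For every integer polynomial $Q$ with degree at most $k$ and coefficients in $[-6,6]$,

$$|Q(\lambda)|/q\le3\eta'\quad\Longrightarrow\quad Q=0. \tag{8}$$

Indeed, if $Q\ne0$, then $Q(\lambda)\ne0$ by the rational root theorem, since $q-1\ge7$ cannot divide the leading coefficient. Clearing denominators gives $|Q(\lambda)|/q\ge q^{-k-1}\ge e^{-O(\log^4T)}>3\eta'$.

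Process the anchors from $t_0$ down to $\tau$. We show by induction that, when the $p$-th anchor $t$ is reached,

$$d_u=0\ \text{ on }[t^+,t^*),\qquad|e_u|\le B:=pT^2\eta\ \text{ on }[t^+,t^*].$$

For $p=1$ this follows from $|e_{t^*}|\le2e^{-E}$. Note that $B\le T^3\eta$ throughout.

By (4), $e_{u+1}=e_u/\lambda+d_u/q+\zeta_u$ with $|\zeta_u|\le\eta$. Solving backwards from $t^+$ gives, for $t\le v<t^+$,

$$\Big|e_v+\frac{Q_v(\lambda)}q\Big|\le\lambda^k(B+k\eta)\le\eta',\qquad Q_v(X):=\sum_{u=v}^{t^+-1}d_uX^{u-v+1}. \tag{9}$$

Both runs give $t$ the same label. There are four cases.

- *Explicit label.* The listed values agree, so $Q_t=0$. By (9), $|e_t|\le\eta'\le(3^k-1)\eta$. The integers $\lfloor x_t/\eta\rfloor$ and $\lfloor\tilde x_t/\eta\rfloor$ thus differ by less than $3^k$. They are congruent modulo $3^k$, so they are equal, and $|e_t|\le\eta$.

- *Past pointer $u$.* Either $u=0$ or (6) applies, so $u\le u_i$. By Step 1, $x_u=\tilde x_u$, and hence $|e_t|\le6\delta\le\eta$. Now (8) and (9) give $Q_t=0$.

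- *Future pointer $v\ge t^+$.* Here $|e_t|\le|e_v|+12\delta\le B+\eta$. Again (8) and (9) give $Q_t=0$.

- *Future pointer $v<t^+$.* Here $|e_t-e_v|\le12\delta\le\eta$. Apply (9) at $t$ and at $v$, and then apply (8) to $Q_t-Q_v$. This gives $Q_t=Q_v$. If $Q_t$ were nonzero, then $Q_v$ would be zero or of smaller degree. Hence $Q_t=0$. It follows that $|e_v-\lambda^{-(v-t)}e_t|\le k\eta$. Since $1-\lambda^{-(v-t)}\ge1/q$, we get $|e_t|\le q(k+1)\eta$.

In every case, $d_u=0$ on $[t,t^+)$ and $|e_t|\le B+q(k+1)\eta$. Running the recursion forwards gives $|e_u|\le|e_t|+k\eta\le B+T^2\eta$ on $[t,t^+]$. This completes the induction.

**Step 3: the endpoint determines the coefficient.** By symmetry, assume $\tilde\vartheta_i\ge\vartheta_i$. For $\tau\le t\le t_0$, Step 2 and (4) give

$$e_{t+1}=\gamma_te_t+\nu_t,\qquad\gamma_t\in[e^{-2/q},e^{-1/(2q)}],\qquad\nu_t=\frac{(\tilde\omega-\omega)(\tilde x_t)}q .$$

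These times exceed $t_{i+1}$. By $(\star)$, the bumps $c_j$ with $j>i$ do not contribute to $\nu_t$. Put $A=\delta_0$ if $i=0$, and $A=\delta^3$ otherwise. Then

$$\nu_t\ge0,\qquad\nu_{t_i}=\frac{A(\tilde\vartheta_i-\vartheta_i)}q,\qquad\nu_t=0\ \text{ for }t_i<t\le t_0 .$$

For $i\ge1$ these facts follow from $(\star)$. For $i=0$ they follow from $\chi\ge0$ and (5).

Going backwards from $t^*$ for at most $m$ steps, we obtain

$$|e_{t_i+1}|\le2e^{-E}e^{2m/q}\le2e^{-E/2}.$$

Going forwards from $\tau$, we obtain

$$e_{t_i}\ge-|e_\tau|\,e^{-(t_i-\tau)/(2q)}\ge-5e^k\sigma_i^2 .$$

The last step uses $|e_\tau|\le5$, and that either $\tau\le t_{i+1}+k$ or $e_\tau=0$. Since $\sigma_i^2\ge e^{-m/(2q)}\ge e^{-E/2}$, it follows that

$$\nu_{t_i}\le2e^{-E/2}+\max\{0,-e_{t_i}\}\le7e^k\sigma_i^2. \tag{10}$$

For large $T$ we have $7qe^k\le1/\delta_0\le1/\delta$. For $i=0$, inequality (10) therefore gives $\tilde\vartheta_0-\vartheta_0\le\delta_0^{-2}\sigma_0$.

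For $i\ge1$, the time $t_i$ is isolated in both runs. So the common point $x_{u_i}=\tilde x_{u_i}$ is within $\delta^{12}$ of both $x_{t_i}$ and $\tilde x_{t_i}$. The first inequality in (10) then also gives $\nu_{t_i}\le4\delta^{12}$. Taking the geometric mean of the two bounds yields $\nu_{t_i}\le7e^k\delta^6\sigma_i$. Hence

$$\tilde\vartheta_i-\vartheta_i\le7qe^k\delta^3\sigma_i\le\delta^2\sigma_i.\qquad∎$$

**Remark 1.** To bound the first $p\ge2$ derivatives of $\omega$, replace the exponent $3$ in the bump heights by $p+1$. Replace the exponents $12$ and $13$ by $2p+8$ and $2p+9$, and use base $2p+9$ in $S$. There are still $\Omega_p(\log T)$ scales, and the proof goes through with $E=O_p(T/\log T)$.

## D Proof of Theorem 4

**The budget.** A rehearsal of $\ell$ epochs costs at most $2\ell+2$ epochs. The stages with $\ell_m<m$ therefore cost at most

$$\sum_{m=1}^M64\cdot2^{v(m)}\le64M(1+\log_2K).$$

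A stage $m\ge1$ has $\ell_m=m$ only if the odd part of $m$ is at most $15$. These values of $m$ sum to at most $16M$, and each costs at most $6nm$ epochs. Stage $0$, if it is run, costs at most $4n$. Including the final word, the total is at most $133M(n+\log_2K)\le\lfloor K/2\rfloor$.

**The error.** We use the analysis of the warm-up from Appendix A, and may again assume $\Delta>60\varepsilon$. Let $g=n\alpha F''(x^*)\in[h,1/8]$.

**Lemma 5.** *We have $L_H|I|\le0.07\mu$. On $I$, each $R_i'$ is $n\alpha L_H$-Lipschitz and takes values in $[e^{-1.2g},e^{-0.86g}]$.*

Define the exact preimages $z_m=W_m^{-1}(x^*)$, so that $z_0=x^*$.

**Lemma 6.** *If $m<M$ and $z_0,\dots,z_m\in I$, then $|\hat z_m-z_m|\le\Delta/4$.*

Let $M'$ be the largest integer in $[0,M]$ with $2\varepsilon e^{1.2gM'}\le\Delta/20$. We claim that

$$\operatorname{dist}(z_m,[y_-,y_+])\le2\varepsilon e^{1.2gm}\qquad\text{for }m\le M'. \tag{11}$$

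In particular, these $z_m$ lie in $I$. The claim holds for $m=0$. Suppose it holds up to $m<M'$, and that $w_{m+1}=+$. The other case is symmetric.

The threshold used by the algorithm is within $\varepsilon$ of the midpoint of $[y_-,y_+]$. By Lemma 6 and (2),

$$z_m\ge y_-+\Delta/2-\Delta/4-\varepsilon\ge P_+(y_-),$$

so $z_{m+1}\ge y_-$. The point $y_++2\varepsilon e^{1.2g(m+1)}$ lies in $I$. By Lemma 5, its image under $P_+$ is at least $y_++2\varepsilon e^{1.2gm}\ge z_m$. Hence this point is at least $z_{m+1}$, which proves (11).

Both $x^*=W_{M'}(z_{M'})$ and $x_T$ lie in $W_{M'}(I)$, whatever the letters after position $M'$ are. Thus

$$|x_T-x^*|\le1.1\,\Delta\, e^{-0.86gM'}.$$

If $M'=M$, this is at most $De^{-0.86hM}$. Otherwise, maximality of $M'$ gives $e^{-1.2gM'}\le47\varepsilon/\Delta$. The error is then at most $1.1\Delta e^{-0.6gM'}\le8\sqrt{\Delta\varepsilon}=O(De^{-hK/8})$. Both bounds imply the theorem. ∎

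### D.1 Proof of Lemma 5

The first claim follows from $|I|\le0.55\,n\alpha G$ and $L_Hn\alpha G\le\mu/8$.

The derivative $R_i'$ is a product of $n$ factors $1-\alpha f_j''$, evaluated at the successive iterates. Each factor lies in $[0,1]$ and is $\alpha L_H$-Lipschitz in the starting point. This gives the Lipschitz bound.

In an epoch started in $I$, the $j$-th evaluation point is within $|I|+(j-1)\alpha G$ of $x^*$. These distances sum to at most $1.05\,n^2\alpha G$. So the sum of the $n$ terms $\alpha f_j''$ differs from $g$ by at most $1.05\,h/8\le0.14g$. Each term lies in $[0,1/16]$, where $e^{-1.05u}\le1-u\le e^{-u}$. Since $1.05\cdot1.14<1.2$, the bounds on $R_i'$ follow. ∎

### D.2 Proof of Lemma 6

**The stored estimates are recent.** Regard $\hat x$ as the estimate stored at position $0$. Fix $0\le j\le m$. Let $2^a$ be the largest power of two not exceeding $(m-j)/8+1$. Let $m'$ be the largest multiple of $2^a$ not exceeding $m$. Then

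$$m'-j\ge\tfrac78(m-j),\qquad16\cdot2^a>m-j+1 .$$

So position $j$ is updated at stage $m'$. Replace $m'$ by the latest stage up to $m$ that updates position $j$, which preserves the first inequality.

The nodes of the secants stored at position $j$ lie in $P_{w_{j+1}}\circ\dots\circ P_{w_{m'}}(I)\subseteq I$. So does $z_j$, because $z_{m'}\in I$. By Lemma 5, this interval has length at most

$$d_j:=|I|\,e^{-0.75g(m-j)}.$$

The two nodes of each secant are distinct. Indeed, $P_+$ and $P_-$ have no common fixed point in $I$, so a rehearsal has two distinct starting points, and all epoch maps are injective.

**The errors are summable.** If a function has a $\Lambda$-Lipschitz derivative, its secant through $u,v$ has error at most $\frac\Lambda2|x-u||x-v|$ at $x$. For $j\ge1$, Lemma 5 therefore gives

$$|S_j(z_j)-z_{j-1}|\le\tfrac12n\alpha L_Hd_j^2 ,$$

and $S_j$ has slope at least $e^{-1.2g}$.

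The average of the secants of the $f_i'$ has slope at least $\mu-L_H|I|\ge\mu/2$. Its absolute value at $x^*$ is at most $L_Hd_0^2/2$. Hence $|\hat x-x^*|\le L_Hd_0^2/\mu$.

Propagating these errors through the affine maps $S_j^{-1}$ gives

$$\begin{aligned}|\hat z_m-z_m|&\le e^{1.2gm}\,\frac{L_Hd_0^2}\mu+\frac{n\alpha L_H}2\sum_{j=1}^me^{1.2g(m-j+1)}d_j^2\\&\le L_H|I|^2\Big(\frac1\mu+\frac{n\alpha}2\cdot\frac{e^{1.2g}}{1-e^{-0.3g}}\Big).\end{aligned}$$

For $0<g\le1/8$, the last fraction is at most $4/g\le4/(n\alpha\mu)$. Therefore

$$|\hat z_m-z_m|\le\frac{3L_H|I|^2}\mu\le3\cdot0.07\cdot1.1\,\Delta<\frac\Delta4.\qquad∎$$
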